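# On the classes of approximations that admit a mean value theorem for semidifferentiable functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Castellani and Pappalardo proved a mean value inequality for lower $G$-semidifferentiable functions on $\mathbb R^n$. For $n\ge2$, their assumptions exclude every nonempty class $G$ of continuous approximations. We replace them by two weaker properties, (W) and (J), and obtain both mean value inequalities on sets of positive measure, together with an integral formula whenever the integral exists. For continuous functions (W) alone suffices, and it holds for every class of continuous approximations that is stable under linear changes of variables and addition of linear functions. If $G$ contains $0$ and its members are continuous apart from upward modifications on finitely many rays, then (W) and (J) are necessary and sufficient for the inequality to hold for all functions that are lower $G$-semidifferentiable along the segment. For locally Lipschitz functions we characterize the admissible classes with no restriction on $G$.

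**Keywords** Semidifferentiable functions · Mean value theorem · Dini and Hadamard derivatives

## 1 Introduction

Giannessi [1] proposed to define a generalized derivative by fixing a class $G$ of positively homogeneous functions and selecting in it the best one-sided approximation. Yen [2] studied three basic choices of $G$: the continuous functions, the sublinear functions and the differences of sublinear functions. Castellani and Pappalardo [3, Theorem 2] proved that a function $f$ which is lower $G$-semidifferentiable on $\mathbb R^n$ satisfies, on every segment,

$$f(x_2)-f(x_1)\le \underline D_Gf(x_0,x_2-x_1)\quad\text{for some }x_0\in[x_1,x_2),\tag{1}$$

provided that $G$ has the following properties.

**Property (B)** Each member of $G$ is bounded below near the origin.

**Property (D)** If $g\in G$, $v\ne0$ and $k>0$ is small enough, then adding $tk$ to $g$ at the points $tv$, $t>0$, gives a member of $G$.

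(What we say about (D) remains true if $t$ ranges over $\mathbb R$.) Property (D) is very restrictive. For $n\ge2$ it fails for every nonempty class of continuous functions, and so for all three basic classes. It also forces $\underline D_Gf$ to equal the lower Dini derivative, since otherwise the semiderivative could be raised along a ray. Under (D), therefore, (1) reduces to Diewert's inequality [4]; see also [5, Proposition 1].

In this note we ask which classes $G$ admit a mean value theorem. Theorem 2 gives sufficient conditions that are weaker than (D), do not involve (B), and yield a stronger conclusion. Theorem 3 shows that they are also necessary for classes containing $0$ whose members are continuous, or arise from continuous functions by the operation in (D), when semidifferentiability is required along the segment. Theorem 4 treats arbitrary classes when $f$ is locally Lipschitz.

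Other mean value theorems use upper convex approximations [6], allow points that only approach the segment [7], or give multidirectional estimates for quasidifferentiable functions [8]. They do not address the choice of $G$. An earlier mean value theorem for semidifferentiable functions is due to Yen [9]. We have not been able to consult it, and we claim no priority for inequality (1) in any single classical class. Our two analytic tools have classical roots. Theorem 1 belongs to the theory of Dini derivatives [10, 11]. Lemma 2 uses a density argument of the kind found in the theory of contingents [10, Chap. IX] and in [12] and [13, Lemma 3.2]. Our contribution consists of the conditions on $G$, their sufficiency and their necessity.

We now fix the notation. Let $\mathcal G$ be the set of real-valued positively homogeneous functions on $\mathbb R^n$. Let $\mathcal C$ and $\mathcal L$ be its subsets of continuous and of linear functions. A *ray* is a set $\{tv:t>0\}$ with $v\neq 0$. Segments are nondegenerate.

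**Definition 1** A positively homogeneous $u:\mathbb R^n\to[-\infty,+\infty)$ is a *lower approximation* of $f:\mathbb R^n\to\mathbb R$ at $x$ if

$$\liminf_{v\to0}\frac{f(x+v)-f(x)-u(v)}{\|v\|}\ge0 .$$

Given $G\subseteq\mathcal G$, we call $f$ *lower $G$-semidifferentiable* at $x$ if its lower approximations belonging to $G$ have a greatest element. This element is denoted by $\underline D_Gf(x,\cdot)$.

The lower Dini and lower Hadamard derivatives are

$$D_-f(x,v)=\liminf_{\tau\downarrow0}\frac{f(x+\tau v)-f(x)}\tau,\qquad d_-f(x,v)=\liminf_{\tau\downarrow0,\ w\to v}\frac{f(x+\tau w)-f(x)}\tau .$$

Every lower approximation is at most $D_-f(x,\cdot)$. Hence, if $f$ is differentiable at $x$ and $f'(x)\in G$, then $\underline D_Gf(x,\cdot)=f'(x)$. Moreover, a positively homogeneous function lying below the maximum of two lower approximations is again a lower approximation.

Some condition on $G$ is needed even for very regular data.

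**Example 1** On $\mathbb R^2$, let $G$ consist of the functions $g_1(\xi)+g_2(\eta)$ with $g_1,g_2$ positively homogeneous. This is a vector space with $\mathcal L\subseteq G\subseteq\mathcal C$. The function $f(\xi,\eta)=-|\xi-\eta|$ is differentiable off the diagonal. At points of the diagonal, testing along the axes shows that its lower $G$-semiderivative is $-|\xi|-|\eta|$. On the segment from $(0,0)$ to $(1,1)$, inequality (1) would read $0\le-2$.

**Example 2** On $\mathbb R$, let $G=\{k|\cdot|:k\in\mathbb R\}$ and $\varphi(t)=-|t-1/2|$. Then $\varphi(0)=\varphi(1)$, but $\underline D_G\varphi(t,1)=-1$ for all $t$. This class satisfies (B) and is stable under addition of multiples of the norm. Thus the Rolle-type statement [3, Theorem 1] fails as written. We do not use it, and our proof confirms [3, Theorem 2] independently.

## 2 A mean value result

We call $(g,e,a)$ a *critical triple* if $g\in G$, $e\ne0$ and

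$$g(e)<a\le-g(-e).$$

In this case $g(se)\le sa$ for all $s\in\mathbb R$. We define the *wedge* of the triple by $g_{e,a}(se)=sa$ on the line $\mathbb Re$, and by

$$g_{e,a}(v)=\sup\{q(v-se)+sa:\ s\in\mathbb R,\ q\in\mathcal C,\ q\le g\}\tag{2}$$

off this line, with $\sup\emptyset=-\infty$. If $g$ has a minorant in $\mathcal C$, then (2) also holds on the line. For continuous $g$, the wedge is the upper envelope obtained by sliding the graph of $g$ in the direction $(e,a)$. Multiplying $e$ and $a$ by the same positive number does not change it.

**Property (W)** For every critical triple $(g,e,a)$ there are $\hat g\in G$ and an upper semicontinuous, positively homogeneous $u:\mathbb R^n\to[-\infty,+\infty)$ such that

$$u\le g_{e,a},\qquad \hat g\le\max\{g,u\},\qquad \hat g\not\le g .$$

**Property (J)** For every $g\in G$ and $e\neq0$ there is $\hat g\in G$ such that $\hat g(e)>g(e)$ and $\hat g\le g$ off the ray through $e$.

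For $G\subseteq\mathcal C$, property (W) just says that $g$ is never the greatest member of $G$ below one of its own wedges; see Lemma 3. The role of (J) is to exclude jumps of $f$.

We say that $\varphi:[0,1]\to\mathbb R$ *has no jumps* if

$$\liminf_{s\downarrow t}\varphi(s)=\varphi(t)\quad(0\le t<1),\qquad \liminf_{s\uparrow t}\varphi(s)=\varphi(t)\quad(0<t\le1).$$

Such a function is lower semicontinuous, and every continuous function has no jumps.

**Theorem 1** *Suppose that $\varphi:[0,1]\to\mathbb R$ has no jumps and that $D_-\varphi(t,\pm1)>-\infty$ for all but countably many $t\in(0,1)$. Then $a(t)=D_-\varphi(t,1)$ is measurable, and $\varphi(1)-\varphi(0)=\int_0^1a$ whenever this Lebesgue integral exists in $[-\infty,+\infty]$. Each of the inequalities $a(t)\ge\varphi(1)-\varphi(0)$ and $a(t)\le\varphi(1)-\varphi(0)$ holds on a set of positive measure.*

*Proof* Dini derivatives of a measurable function are measurable [10, Chap. IV]. Put $b(t)=D_-\varphi(t,-1)$. If $-b(t)<a(t)$, then $t$ is a strict local minimizer of $s\mapsto\varphi(s)-\rho s$ for some rational $\rho$. A function has at most countably many strict local minimizers. Hence there is a countable set $T\supseteq\{0,1\}$ outside which $a$ and $b$ are finite and $a+b\le0$.

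We claim that

$$\varphi(1)-\varphi(0)\le\int_0^1w\quad\text{for every integrable }w\text{ with }w\ge a\text{ a.e.}\tag{3}$$

After a change on a null set, $w$ is finite and $w\ge a$ outside $T$. Fix $\varepsilon>0$. The Vitali–Carathéodory theorem [14, Theorem 2.25] gives a lower semicontinuous $\tilde w\ge w$, bounded below, with $\int_0^1\tilde w\le\int_0^1w+\varepsilon$. The function

$$\psi(t)=\varphi(t)-\int_0^t\tilde w-\varepsilon t$$

has no jumps, and $D_-\psi(t,1)\le-\varepsilon$ for $t\notin T$.

Suppose that $\psi(1)>\psi(0)$. Choose $y\in(\psi(0),\psi(1))\setminus\psi(T)$, and let $c$ be the largest point of the compact set $\{\psi\le y\}$. Then $c<1$ and $\psi>y$ on $(c,1]$. As $\psi$ has no jumps, $\psi(c)=y$. Thus $c\notin T$ and $D_-\psi(c,1)\ge0$, a contradiction. So $\psi(1)\le\psi(0)$, and letting $\varepsilon\to0$ proves (3).

Apply (3) to $t\mapsto\varphi(1-t)$ and use $b\le-a$. This gives

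$$\varphi(1)-\varphi(0)\ge\int_0^1w\quad\text{for every integrable }w\text{ with }w\le a\text{ a.e.}\tag{4}$$

If $a^+$ is integrable, then (3) with $w=\max\{a,-m\}$ and $m\to\infty$ shows that $a$ is integrable. If $a^-$ is integrable, the same follows from (4) with $w=\min\{a,m\}$. In either case we may take $w=a$ in both inequalities, which proves the formula.

Finally, if $a<\varphi(1)-\varphi(0)$ a.e., or if $a>\varphi(1)-\varphi(0)$ a.e., then the integral exists and contradicts the formula. □

To pass from $D_-f$ to the possibly smaller $\underline D_Gf$, we need two lemmas.

**Lemma 1** *Suppose that $d_-f(x,\cdot)>-\infty$. Then every upper semicontinuous, positively homogeneous $u:\mathbb R^n\to[-\infty,+\infty)$ with $u\le d_-f(x,\cdot)$ is a lower approximation of $f$ at $x$.*

*Proof* Otherwise there are $\varepsilon>0$, numbers $\tau_j\downarrow0$ and unit vectors $w_j\to w$ such that

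$$\frac{f(x+\tau_jw_j)-f(x)}{\tau_j}\le u(w_j)-\varepsilon .$$

Then $-\infty<d_-f(x,w)\le u(w)-\varepsilon<+\infty$, which contradicts $u(w)\le d_-f(x,w)$. □

**Lemma 2** *Let $f:\mathbb R^n\to\mathbb R$ be arbitrary, let $e\neq0$, and put $x(t)=x_1+te$. There is a null set $N\subseteq\mathbb R$ with the following property. If $t\notin N$ and $q\in\mathcal C$ is a lower approximation of $f$ at $x(t)$, then $a=D_-f(x(t),e)$ is finite and*

$$d_-f(x(t),v)\ge q(v-se)+sa\qquad\text{for all }v\in\mathbb R^n,\ s\in\mathbb R.\tag{5}$$

*Proof* Put $\varphi(t)=f(x(t))$. Let $Q$ be a countable subset of $\mathcal C$ that is dense for uniform convergence on the unit sphere. For $p\in Q$ and $k\in\mathbb N$ consider

$$E=E_{p,k}=\{t:\ f(x(t)+v)\ge\varphi(t)+p(v)\text{ whenever }\|v\|\le1/k\}.$$

If $t,t'\in E$ and $|t-t'|\,\|e\|\le1/k$, then

$$|\varphi(t)-\varphi(t')|\le\max\{|p(e)|,|p(-e)|\}\,|t-t'| .$$

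So $\varphi|_E$ is locally the restriction of a Lipschitz function on $\mathbb R$, and such a function is differentiable almost everywhere. We also apply the Lebesgue density theorem to the closure of $E$. We obtain a null set $N_{p,k}$ such that, for each $t\in E\setminus N_{p,k}$, there is $b\in\mathbb R$ with

$$\operatorname{dist}(t+\sigma,E)=o(|\sigma|)\quad(\sigma\to0),$$

$$\varphi(t')=\varphi(t)+b(t'-t)+o(|t'-t|)\quad(t'\to t,\ t'\in E).$$

Measurability of $E$ is not needed here.

Fix such a $t$. Let $s\in\mathbb R$, $\tau_j\downarrow0$ and $v_j\to v$. Choose $s_j\to s$ with $t+\tau_js_j\in E$. For large $j$,

$$f(x(t)+\tau_jv_j)\ge\varphi(t+\tau_js_j)+\tau_j\,p(v_j-s_je).$$

Consequently

$$d_-f(x(t),v)\ge p(v-se)+sb.\tag{6}$$

Taking $v=e$ and $s=1$ gives $b\le D_-f(x(t),e)$. The reverse inequality holds because $E$ accumulates at $t$ from the right. Hence $b=D_-f(x(t),e)$, whatever $p$ and $k$ are.

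Let $N=\bigcup_{p,k}N_{p,k}$, and let $t$ and $q$ be as in the statement. Given $\varepsilon>0$, choose $p\in Q$ with $q-2\varepsilon\|\cdot\|\le p\le q-\varepsilon\|\cdot\|$. Then $t\in E_{p,k}$ for some $k$. Thus $a$ is finite, and (6) yields (5) as $\varepsilon\to0$. □

**Theorem 2** *Let $G\subseteq\mathcal G$ satisfy (W). Let $f:\mathbb R^n\to\mathbb R$, $e=x_2-x_1\ne0$ and $x(t)=x_1+te$. Assume one of the following:*

*(H1) $t\mapsto f(x(t))$ has no jumps on $[0,1]$, and $f$ is lower $G$-semidifferentiable at all but countably many points of $[x_1,x_2]$;*

*(H2) $G$ satisfies (J), and $f$ is lower $G$-semidifferentiable at every point of $[x_1,x_2]$.*

*Then $t\mapsto\underline D_Gf(x(t),e)$ is measurable, and each of the inequalities*

$$f(x_2)-f(x_1)\le\underline D_Gf(x(t),e),\qquad f(x_2)-f(x_1)\ge\underline D_Gf(x(t),e)$$

*holds on a subset of $(0,1)$ of positive measure. Moreover,*

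$$f(x_2)-f(x_1)=\int_0^1\underline D_Gf(x(t),e)\,dt\tag{7}$$

*whenever the integral exists in $[-\infty,+\infty]$.*

*Proof* We first show that (H2) implies (H1). Let $x\in[x_1,x_2]$, $g=\underline D_Gf(x,\cdot)$ and $v=\pm e$. We have $D_-f(x,v)\ge g(v)>-\infty$. If $D_-f(x,v)=+\infty$, then the function $\hat g$ that (J) associates with $g$ and $v$ is a lower approximation at $x$, against the maximality of $g$. So $D_-f(x,v)$ is finite, and therefore $\liminf_{\tau\downarrow0}f(x+\tau v)=f(x)$.

Now assume (H1). Theorem 1 applies to $\varphi(t)=f(x(t))$, so it suffices to prove that

$$\underline D_Gf(x(t),e)=D_-f(x(t),e)\quad\text{for a.e. }t\in(0,1).\tag{8}$$

Apply Lemma 2 to $f$ and also, in dimension one, to $\varphi$. Fix $t$ outside both null sets such that $g=\underline D_Gf(x(t),\cdot)$ exists, and put $a=D_-f(x(t),e)$.

The function $\sigma\mapsto g(\sigma e)$ is a continuous lower approximation of $\varphi$ at $t$. Hence $a$ is finite and

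$$d_-\varphi(t,\sigma)\ge g((\sigma-s)e)+sa\qquad(\sigma,s\in\mathbb R).$$

Since $d_-\varphi(t,0)\le0$, the choice $\sigma=0$, $s=1$ gives $a\le-g(-e)$. The choice $s=\sigma$ and Lemma 1 show that $\sigma\mapsto\sigma a$ is a lower approximation of $\varphi$ at $t$.

We know that $g(e)\le a$. Suppose that $g(e)<a$. Then $(g,e,a)$ is critical, and (W) provides $\hat g$ and $u$. We check that $u$ is a lower approximation of $f$ at $x(t)$.

If $g$ has no minorant in $\mathcal C$, then $u=-\infty$ off $\mathbb Re$ and $u(\sigma e)\le\sigma a$. The assertion then follows from what we just proved about $\varphi$.

If $g$ has minorants in $\mathcal C$, each of them is a lower approximation of $f$ at $x(t)$. By (2) and (5), $d_-f(x(t),\cdot)\ge g_{e,a}>-\infty$, and Lemma 1 applies to $u$.

Thus $\hat g\le\max\{g,u\}$ is a lower approximation that belongs to $G$. Since $\hat g\not\le g$, this contradicts the maximality of $g$ and proves (8). □

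The countable exceptional set in (H1) cannot be replaced by a null set, as the Cantor function shows for $n=1$ and $G=\mathcal L$.

**Proposition 1** *A class $G\subseteq\mathcal G$ satisfies (W) in each of the following cases:*

*(a) $G$ satisfies (D), or $G$ is a convex set and satisfies (J);*

*(b) $g(v)+g(-v)\ge0$ for all $g\in G$ and all $v$;*

*(c) $G\subseteq\mathcal C$, and $g\circ A+p\in G$ for all $g\in G$, $p\in\mathcal L$ and invertible linear maps $A$;*

*(d) $G$ satisfies (B) and contains all minima of finitely many linear functions.*

*Proof* In case (b) there are no critical triples. In the other cases, let $(g,e,a)$ be critical with $\|e\|=1$.

(a) There is $\hat g\in G$ with $g(e)<\hat g(e)\le a$ and $\hat g\le g$ off the ray through $e$. Under (D), take $k$ small. In the convex case, take a convex combination of $g$ and the function given by (J), with small weight on the latter. Put $u(se)=sa$ for $s\ge0$, and $u=-\infty$ elsewhere.

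(c) Choose $\lambda\in\mathcal L$ with $\lambda(e)=1/2$. The map $v\mapsto v-\lambda(v)e$ is invertible, so

$$\hat g(v)=g(v-\lambda(v)e)+\lambda(v)a$$

belongs to $G$. We have $\hat g\le g_{e,a}$ by (2), and $\hat g(e)=(g(e)+a)/2>g(e)$. Take $u=\hat g$.

(d) By (B), $g\ge-k\|\cdot\|$ for some $k\geq 0$. Hence $g_{e,a}(y+se)\ge sa-k\|y\|$ for $y\perp e$. Take $\hat g(y+se)=u(y+se)=sa-k\|y\|_1$, where the $\ell_1$-norm refers to an orthonormal basis of $e^\perp$. □

Since (D) also implies (J), Theorem 2 contains [3, Theorem 2] and shows that (B) is superfluous there.

For $n\ge2$, the pair (W), (J) is strictly weaker than (D). Indeed, consider the functions obtained from linear ones by adding positive integer multiples of the norm on finitely many rays. This class satisfies (b) and (J), but not (D).

Case (c) covers the three basic classes. It also covers the linear, superlinear, piecewise linear and Lipschitz members of $\mathcal C$. For all these classes, Theorem 2 applies under (H1).

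## 3 Converse results

Let $\mathcal S$ be the set of those $g\in\mathcal G$ for which some $g^\circ\in\mathcal C$ satisfies $g^\circ\le g$, with equality outside finitely many rays. This is the class generated from $\mathcal C$ by repeatedly raising functions along rays, as in (D). Its members are upper semicontinuous. For $n=1$ we take $g^\circ=g$. Then, in every dimension, $g^\circ$ is the greatest minorant of $g$ in $\mathcal C$.

**Lemma 3** *A class $G\subseteq\mathcal S$ fails to satisfy (W) if and only if there is a critical triple $(g,e,a)$ such that $g$ is the greatest member of $G$ below $\max\{g,g_{e,a}\}$.*

*Proof* Such a triple clearly violates (W). Conversely, let $(g,e,a)$ be critical, put $h=g_{e,a}$, and suppose that some $\hat g\in G$ satisfies $\hat g\le\max\{g,h\}$ and $\hat g\not\le g$. We must find the function $u$ required by (W).

By (2), $h\ge g^\circ$ and $h(v+se)=h(v)+sa$. On $\mathbb Re$ we have $g\le h$, and so $\hat g^\circ\le h$ there. If $v\notin\mathbb Re$, the points $v+se$ lie on distinct rays. For all but finitely many $s$ we thus have $g(v+se)=g^\circ(v+se)$, whence

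$$\hat g^\circ(v+se)\le h(v+se)=h(v)+sa .$$

Letting $s\to0$ gives $\hat g^\circ(v)\le h(v)$.

It follows that $u=\min\{\hat g,h\}$ lies between $\hat g^\circ$ and $\hat g$. So $u\in\mathcal S$, and $u$ is upper semicontinuous. Finally, $u\le h$ and $\hat g\le\max\{g,u\}$. □

**Theorem 3** *Let $G\subseteq\mathcal S$.*

*(i) Property (W) holds if and only if (1) holds whenever $f$ is lower $G$-semidifferentiable at every point of $[x_1,x_2]$ and $f|_{[x_1,x_2]}$ is continuous.*

*(ii) Suppose that $0\in G$. Properties (W) and (J) both hold if and only if (1) holds whenever $f$ is lower $G$-semidifferentiable at every point of $[x_1,x_2]$.*

*(iii) Suppose that $\mathcal L\subseteq G\subseteq\mathcal C$. Property (W) holds if and only if (1) holds on every segment for every continuous $f$ that is lower $G$-semidifferentiable on $\mathbb R^n$.*

*(iv) Suppose that $G$ is a convex set containing $\mathcal L$. Property (J) holds if and only if (1) holds on every segment for every $f$ that is lower $G$-semidifferentiable on $\mathbb R^n$.*

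*Proof* In each case the stated properties imply (1), by Theorem 2 and Proposition 1(a). For the converses we construct counterexamples.

*Step 1: a continuous wedge.* Suppose that (W) fails. Take $(g,e,a)$ from Lemma 3 with $\|e\|=1$, and put $h=g_{e,a}$. It suffices to find $f$ such that, for every $s\in\mathbb R$,

$$f(se)=sa,\qquad g\text{ is a lower approximation of }f\text{ at }se,\qquad D_-f(se,\cdot)\le\max\{g,h\}.\tag{9}$$

Indeed, (9) gives $\underline D_Gf(se,\cdot)=g$ for all $s$, while $f(e)-f(0)=a>g(e)$.

For $y\perp e$ define

$$F(y)=\max_{|\sigma|\le1}\,[g^\circ(y+\sigma e)-\sigma a],\qquad f_0(y+se)=F(y)+sa .$$

The function $f_0$ is continuous, $F(0)=0$, and

$$f_0(se+v)=sa+f_0(v),\qquad f_0\le h,\qquad f_0(v)\ge g^\circ(v)\ \text{ for }\|v\|\le1.\tag{10}$$

If $g$ is continuous, then $f_0$ satisfies (9).

In the setting of (iii), replace $F$ by a function $\tilde F$ that is smooth on $e^\perp\setminus\{0\}$ and satisfies $|\tilde F(y)-F(y)|\le\|y\|^2$. Such a function is obtained by a partition of unity. The resulting $f$ is continuous and still satisfies (9). It is differentiable off $\mathbb Re$, so it is lower $G$-semidifferentiable everywhere. This proves (iii).

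*Step 2: the exceptional rays.* For general $g\in\mathcal S$, let $w_1,\dots,w_m$ be the unit vectors outside $\mathbb Re$ at which $g>g^\circ$. We shall raise $f_0$ on short segments that start from each point of $\mathbb Re$ in these directions. Their lengths must be chosen so that the last condition in (9) survives.

We need a function $r:\mathbb R\to(0,\infty)$ and positive numbers $\tau_k\to0$ such that

$$\text{for all }s\in\mathbb R\text{ and }c\ne0,\quad r(s+\tau_kc)\le\tau_k^2\ \text{ for all large }k.\tag{11}$$

Let $B$ be a transcendence basis of $\mathbb R$ over $\mathbb Q$, and let $b_1,b_2,\dots$ be distinct elements of $B$. Let $K_k$ be the field of real numbers that are algebraic over $\mathbb Q(B\setminus\{b_k,b_{k+1},\dots\})$. These are increasing proper subfields of $\mathbb R$ whose union is $\mathbb R$. A proper subfield contains no interval, so we can choose $\tau_k\in(0,1/k)\setminus K_k$. Put

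$$r(\xi)=\min\{\tau_1^2,\dots,\tau_j^2\},$$

where $j$ is the first index with $\xi\in K_j$. If $s,c\in K_k$ and $c\neq0$, then $s+\tau_kc\notin K_k$. This proves (11).

Define $f(z)$ as the maximum of $f_0(z)$ and of the numbers

$$\xi a+\delta g(w_i)\quad\text{for which}\quad z=\xi e+\delta w_i,\quad 0<\delta<r(\xi).\tag{12}$$

There is at most one such number for each $i$, and there is none if $z\in\mathbb Re$. Hence $f(se)=sa$. Moreover,

$$f(se+v)-f(se)\ge g(v)\qquad\text{for }\|v\|<\min\{1,r(s)\}.$$

This follows from $g(\sigma e)\le\sigma a$ on the line, from (12) on the rays through the $w_i$, and from (10) elsewhere.

It remains to bound $D_-f(se,v)$. For $v\in\mathbb Re$ it equals $h(v)$, so let $v\notin\mathbb Re$. The index $i$ can contribute to $f(se+\tau_kv)$ only if $v=c_ie+d_iw_i$ with $d_i>0$. In that case $\xi=s+\tau_kc_i$ and $\delta=\tau_kd_i$.

If $c_i=0$, the number in (12) is $sa+\tau_kg(v)$. If $c_i\ne0$, then (11) gives $r(\xi)\le\tau_k^2<\delta$ for large $k$, and there is no contribution. Together with (10), this yields

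$$f(se+\tau_kv)-f(se)\le\tau_k\max\{g(v),h(v)\}\qquad\text{for large }k .$$

Thus (9) holds. This proves (i) and the necessity of (W) in (ii).

*Step 3: a jump.* Suppose that $0\in G$ and that (J) fails for $g$ and $e$, with $\|e\|=1$. Take a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. For a unit vector $w$ and $y\perp w$, put

$$\beta_w(sw+y)=\begin{cases}\chi(\|y\|^2/s^4)&\text{if }s>0,\\0&\text{if }s\le0.\end{cases}$$

This function is smooth off the origin and equals $1$ on a neighborhood of the ray through $w$. If $v$ is not on that ray, then $\beta_w(\tau v)=0$ for small $\tau>0$.

Choose $\tilde g$ smooth off the origin with $|\tilde g(v)-g^\circ(v)|\le\|v\|^2$. Define

$$f_1(v)=\tilde g(v)+\|v\|\sum_w\big(g(w)-g^\circ(w)\big)\beta_w(v),\qquad f=\beta_e+(1-\beta_e)f_1,$$

where the sum runs over the finitely many unit vectors at which $g>g^\circ$. Then $f_1\ge g-\|\cdot\|^2$, and $f_1(\tau v)/\tau\to g(v)$ as $\tau\downarrow0$ for every $v$.

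We have $f(0)=0$. Near the origin $f_1\le1$, and so $f\ge f_1$. Hence $g$ is a lower approximation of $f$ at $0$. Off the ray through $e$ we have $D_-f(0,\cdot)=g$, so every lower approximation in $G$ is at most $g$ there. Since (J) fails for $g$ and $e$, it is at most $g$ on that ray too. Therefore $\underline D_Gf(0,\cdot)=g$.

Near each point of the ray, $f$ equals $1$, so its semiderivative there is $0$. If $\tau>0$ and $\tau g(e)<1$, then (1) fails on $[0,\tau e]$. This completes (ii).

Finally, $f$ is smooth off the origin. When $\mathcal L\subseteq G$ it is therefore lower $G$-semidifferentiable everywhere, which proves (iv). □

**Remark 1** The usual proof of (1) selects a minimum point on the segment, and it cannot give Theorem 2. Let $n=2$, $e=(1,0)$ and $\mathcal L\subseteq G\subseteq\mathcal C$. The function $f(s,y)=s\,(2\beta_e(s,y)-1)$ is continuous and lower $G$-semidifferentiable everywhere, with $\underline D_Gf(0,(s,y))=-s$. Since $f(s,0)=|s|$, the only minimum point on $[-e,e]$ is the origin, and (1) is false with $x_0=0$. The same example shows that equality in (1) need not be attained.

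We do not claim that (W) is necessary for classes not contained in $\mathcal S$. For locally Lipschitz functions, however, a similar condition is exact for all classes.

**Theorem 4** *For an arbitrary $G\subseteq\mathcal G$, the following are equivalent.*

*(a) Inequality (1) holds whenever $f$ is locally Lipschitz and lower $G$-semidifferentiable at every point of $[x_1,x_2]$.*

*(b) Let $e\ne0$, and let $h\in\mathcal G$ be Lipschitz with $h(v+se)=h(v)+sh(e)$ for all $v$ and $s$. If $G$ has a greatest member $g$ below $h$, then $g(e)=h(e)$.*

*Proof* Assume (a), and let $h$ and $g$ be as in (b). At points of $\mathbb Re$, the lower approximations of $h$ are exactly its positively homogeneous minorants. So $\underline D_Gh(se,\cdot)=g$, and (1) on $[0,e]$ gives $h(e)\le g(e)$.

Assume (b), and let $f$ be as in (a). Put $e=x_2-x_1$, and fix $t\in(0,1)$ outside the null set of Lemma 2. Since $f$ is locally Lipschitz, $h=d_-f(x(t),\cdot)=D_-f(x(t),\cdot)$ is Lipschitz. By Lemma 1, $h$ is a lower approximation. Hence $\underline D_Gf(x(t),\cdot)$ is the greatest member of $G$ below $h$.

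Inequality (5) with $q=h$ gives $h(v)\ge h(v-se)+sh(e)$. Replacing $(v,s)$ by $(v-se,-s)$ shows that equality holds. Now (b) yields (8), and Theorem 1 gives (1). □

## 4 Some applications

In [3], properties (B) and (D) are used to derive criteria for Lipschitz continuity, monotonicity and quasiconvexity. For continuous functions, we extend these criteria to every class satisfying (W). In the first two, it is enough to test the semiderivative almost everywhere. Given a convex cone $C$, we call $f$ *$C$-decreasing* if $f(x+v)\le f(x)$ for all $x\in\mathbb R^n$ and $v\in C$.

**Theorem 5** *Let $G$ satisfy (W). Let $f:\mathbb R^n\to\mathbb R$ be continuous and lower $G$-semidifferentiable outside a countable set $Z$.*

*(a) $f$ is Lipschitz with constant $L$ if and only if $\underline D_Gf(x,\cdot)\le L\|\cdot\|$ for almost every $x$.*

*(b) $f$ is $C$-decreasing if and only if $\underline D_Gf(x,\cdot)\le0$ on $C$ for almost every $x$.*

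*(c) $f$ is quasiconvex if and only if*

$$\min\{\underline D_Gf(x,y-x),\ \underline D_Gf(y,x-y)\}\le0\qquad\text{for all }x,y\notin Z .$$

*Proof* The three conditions are necessary because $\underline D_Gf\le D_-f$. For (c), note that a quasiconvex $f$ satisfies $D_-f(x,y-x)\le0$ whenever $f(y)\le f(x)$.

For sufficiency in (a), let $M$ be a Borel null set containing $Z$ and the points where the bound fails. Fix $e\ne0$. By Fubini's theorem, for almost every $x$ the set $\{t:x+te\in M\}$ is null. For such $x$, the integrand of (7) on $[x,x+e]$ is at most $L\|e\|$ almost everywhere. Hence $f(x+e)-f(x)\le L\|e\|$, and continuity extends this to all $x$. The same argument, with $e\in C$ and the bound $0$, proves (b).

For sufficiency in (c) we argue as in [3]. If $f$ is not quasiconvex, some interior point $z$ of a segment $[z_1,z_2]$ satisfies $f(z)>\max\{f(z_1),f(z_2)\}$. Theorem 2 gives $x\in(z_1,z)\setminus Z$ and $y\in(z_2,z)\setminus Z$ such that

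$$\underline D_Gf(x,z-z_1)>0,\qquad \underline D_Gf(y,z-z_2)>0 .$$

The vectors $y-x$ and $x-y$ are positive multiples of $z-z_1$ and $z-z_2$, respectively. So the condition in (c) fails. □
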